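\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{examp}{Example}
\newtheorem{claim}{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hbox}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Iterated superincreasing knapsacks are as hard as random knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the weights obtained from a random superincreasing knapsack by $r$ random modular multiplications. These are the public keys of the iterated Merkle--Hellman cryptosystem, which has been regarded as broken since 1984. We prove that sufficiently long weights are statistically close to independent uniform integers. For $n$ binary variables and $2\le r\le n$, the length required is $\Theta(n\log n+n^{2}/r)$ bits. It follows that the system with $\lceil n/\log n\rceil$ iterations is one-way if random subset sum of density $\Theta(1/\log n)$ is hard. With general integer variables, the system has constant ciphertext expansion and is one-way if approximating worst-case lattice problems within polynomial factors is hard for quantum algorithms.
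\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix an integer $n\ge 2$ and positive integers $u_{1},\dots,u_{n}$, and let $\Hbox:=\{x\in\Z^{n}\colon 0\le x_{i}\le u_{i}\ \forall i\}$. For weights $a\in\Z^{n}_{+}$, we consider the problem of recovering $x\in\Hbox$ from $a$ and $a^{\top}x$. When every $u_{i}$ equals one, this is the subset sum problem. We put
\[
U:=\sum_{i=1}^{n}u_{i},\qquad \Pi:=|\Hbox|=\prod_{i=1}^{n}(u_{i}+1),\qquad h:=\log\Pi ,
\]
with logarithms to base $2$. Note that $n\le U$ and $n\le h\le n\log U$.

Two classes of weights lie at opposite ends of this problem. We call $w$ \emph{superincreasing} if $\sum_{k<i}w_{k}u_{k}<w_{i}$ for all $i$. Such weights order $\Hbox$ lexicographically, and the greedy algorithm recovers $x$. Their knapsack polytopes were described completely by Laurent and Sassano \cite{LS} for binary variables and by Gupte \cite{Gupte} for arbitrary bounds. Uniformly random weights, on the other hand, are believed to give hard instances. For binary variables, lattice reduction solves almost all of them once the weights have a large multiple of $n^{2}$ bits \cite{LO}, but no polynomial time algorithm is known for weights of $\Theta(n\log n)$ bits.

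Merkle and Hellman \cite{MH} proposed to make weights of the first class look like weights of the second by repeated modular multiplication. We state their construction for the general bounds of \cite{Gupte}.

\begin{defn}[Iterated knapsack]\label{def:key}
Let $\Lambda\ge U$ be an integer. Positive integers $D,M_{1},\dots,M_{r}$ are \emph{$\Lambda$-admissible} if
\[
\Pi D\le M_{1}\le\Lambda\Pi D,\qquad UM_{j}\le M_{j+1}\le\Lambda M_{j},\qquad \gcd(M_{j},M_{j+1})\le\Pi\qquad(1\le j<r).
\]
Put $\pi_{i}:=\prod_{k<i}(u_{k}+1)$. Choose $w_{i}$ uniformly in $I_{i}:=\{(\pi_{i}-1)D+1,\dots,\pi_{i}D\}$ and $W_{j}$ uniformly among the units modulo $M_{j}$, all independently. Set
\[
a^{(0)}:=w,\qquad a^{(j)}_{i}:=W_{j}\,a^{(j-1)}_{i}\bmod M_{j}\ \in\{0,\dots,M_{j}-1\}.
\]
The vector $a:=a^{(r)}$ is an \emph{iterated knapsack} with $r$ iterations.
\end{defn}

The public key is $a$, and the encryption of $x\in\Hbox$ is $a^{\top}x$. For $u_{i}=1$, $n=100$ and $D=2^{100}$, the $I_{i}$ are the intervals suggested in \cite{MH}. The case $r=1$ was broken by Shamir \cite{Shamir}, whose attack was analyzed by Lagarias as follows.

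\begin{thm}[\cite{Lag84}]\label{thm:shamir}
Consider binary variables and one iteration, and fix a positive lower bound on the ratio of plaintext length to ciphertext length. Then a polynomial time algorithm breaks all but a fraction $O(1/n)$ of the keys.
\end{thm}

Attacks on the iterated system were proposed by Adleman \cite{Adleman}, Lagarias \cite{Lag83} and Brickell \cite{Brickell}. Brickell broke instances with $100$ weights and $40$ iterations, and the iterated system has been counted among the broken ones ever since; see the survey \cite{Odlyzko}. These attacks are heuristic, and they do not determine what happens when $r$ grows with $n$.

We prove that the disguise then works, even against an observer with unlimited computing power. For binary variables and $2\le r\le n$, the vector $a$ is statistically close to uniform as soon as $\log D$ is a large multiple of $n\log n+n^{2}/r$, and this order is best possible. So any attack on the iterated system in this range is also an algorithm for random subset sum. General bounds give a stronger conclusion. With $u_{i}=n$ and $r=n$, the ratio of plaintext length to ciphertext length is bounded below, as in Theorem~\ref{thm:shamir}. Yet an attack would give a quantum algorithm that approximates the length of the shortest vector of \emph{every} lattice within a polynomial factor.

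The closest earlier results concern systems that were designed together with their proofs. Impagliazzo and Naor \cite{IN} based pseudorandom generators on random subset sum. Lyubashevsky, Palacio and Segev \cite{LPS} based public key encryption on it, also with weights of $\Theta(n\log n)$ bits. Ajtai \cite{Ajtai} and Micciancio and Peikert \cite{MP12} showed how to generate a nearly uniform matrix modulo $q$ along with a trapdoor. To our knowledge, no security reduction was known for the key distribution of Definition~\ref{def:key}.

\begin{rem}\label{rem:moduli}
Our results hold for every fixed admissible sequence, so the moduli may be public and composite. One such sequence, with $\Lambda=2U$, is $M_{1}=\Pi D$ and $M_{j+1}=UM_{j}+1$. One may also draw $M_{1}$ uniformly from $[\Pi D,2\Pi D]$ and $M_{j+1}$ uniformly from $[UM_{j},2UM_{j}]$. Admissibility then fails with probability at most $r\sum_{d>\Pi}(2/d)^{2}\le 4r/\Pi$. Some condition on common divisors is needed: if each modulus divides the next, then $a\bmod M_{1}$ is a key with one iteration.
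\end{rem}

Section~\ref{sec:structure} gives the lower bound on the length of the weights and a Fourier expansion that majorizes their distribution. Section~\ref{sec:equi} uses this expansion to prove our first main result, Theorem~\ref{thm:main}, on closeness to the uniform distribution. Section~\ref{sec:hard} proves the second, Theorem~\ref{thm:hard}, on the hardness of inversion.

From now on $r\ge 2$, $M_{0}:=D$ and $M:=M_{r}$. We write $W=(W_{1},\dots,W_{r})$, and $V_{j}$ is the inverse of $W_{j}$ modulo $M_{j}$. The circle $\R/\Z$ is denoted by $\T$ and its subgroup of order $m$ by $\T_{m}$. For $\xi\in\T$, $\|\xi\|$ is the distance to zero, $\{\xi\}\in[0,1)$ is the fractional part, and $\e(\xi):=\exp(2\pi\sqrt{-1}\,\xi)$. The rank of a set of real vectors is the dimension of its span. All implied constants are absolute.

\section{Structure of iterated knapsacks}\label{sec:structure}

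We first recall why the owner of the multipliers can decrypt. We then count the possible keys, and finally describe their distribution for fixed multipliers.

\begin{lem}\label{lem:trapdoor}
The vector $w$ is superincreasing, and $u^{\top}a^{(j-1)}<M_{j}$ for $1\le j\le r$. Hence $x\mapsto a^{\top}x$ is injective on $\Hbox$, and it can be inverted in polynomial time given $w$, $W$ and the moduli.
\end{lem}
\begin{proof}
Since $\sum_{k<i}u_{k}\pi_{k}=\pi_{i}-1$, we have $\sum_{k<i}u_{k}w_{k}\le(\pi_{i}-1)D<w_{i}$, and likewise $u^{\top}w\le(\Pi-1)D<M_{1}$. For $j\ge2$ we have $u^{\top}a^{(j-1)}<UM_{j-1}\le M_{j}$. Therefore the numbers $b_{j}:=x^{\top}a^{(j)}$ satisfy $b_{j-1}=V_{j}b_{j}\bmod M_{j}$, and $x$ is the greedy solution of $w^{\top}x=b_{0}$.
\end{proof}

\begin{examp}
Let $u=(1,2,1)$, $D=5$ and $w=(3,8,27)$. The choices $(M_{1},W_{1})=(61,17)$ and $(M_{2},W_{2})=(251,100)$ give $a^{(1)}=(51,14,32)$ and $a=(80,145,188)$. The message $x=(1,2,0)$ is encrypted as $370$. With $V_{2}=123$ and $V_{1}=18$ we find $b_{1}=79$ and $b_{0}=19=3+2\cdot 8$.\hfill$\diamond$
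\end{examp}

Short weights cannot look uniform, because too few vectors occur as keys.

\begin{prop}\label{prop:lower}
Suppose that at least half of the vectors in $\{0,\dots,M-1\}^{n}$ occur as iterated knapsacks with $r$ iterations and last modulus $M$. Then
\[
\log M=\Omega\big((n+r)\log U+nh/r\big).
\]
\end{prop}
\begin{proof}
The key is determined by $W_{r}$ and $a^{(r-1)}$, so there are at most $M(M/U)^{n}$ keys. It is also determined by $w$ and the $2r$ numbers $D,M_{1},\dots,M_{r-1},W_{1},\dots,W_{r}$, so there are at most $M^{2r}(M/\Pi)^{n}$ keys. Thus $\log M\ge n\log U-1$ and $2r\log M\ge nh-1$. Finally, $M\ge U^{r-1}$ by admissibility.
\end{proof}

For the converse we use Selberg's majorant of an interval \cite{Vaaler}. For every positive integer $P$, there is a continuous $\psi\colon\R\to[0,\infty)$ with $\psi(z)=O_{P}(z^{-2})$ as $|z|\to\infty$, such that
\[
\psi\ge 1\ \text{ on }[0,1],\qquad \int_{\R}\psi=\kappa:=1+1/P,\qquad \widehat\psi(t)=0\ \text{ for }|t|\ge P.
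\]
Here $\widehat\psi(t)=\int\psi(z)\e(-tz)\,dz$, and $O_{P}$ allows dependence on $P$. We choose $P$ in the proof of Theorem~\ref{thm:main}.

\begin{defn}\label{def:path}
A \emph{path} for $W$ is a vector $t=(t_{0},\dots,t_{r-1})\in\R^{r}$ with $|t_{j}|\le P/M_{j}$ for all $j$, such that the recursion
\[
\xi_{0}=0,\qquad \eta_{j}=\xi_{j-1}+t_{j-1},\qquad \xi_{j}=V_{j}\eta_{j}\qquad(1\le j\le r)
\]
in $\T$ has $\eta_{j}\in\T_{M_{j}}$ at every step. Its \emph{endpoint} is $\xi_{r}(t)\in\T_{M}$.
\end{defn}

\begin{prop}\label{prop:fourier}
For every $W$ and every $i$, there is a function
\[
f_{i}^{W}(y)=\sum_{t\text{ a path for }W}c^{W}_{i}(t)\,\e\big(\xi_{r}(t)y\big),\qquad |c^{W}_{i}(t)|\le 1,\quad c^{W}_{i}(0)=1,
\]
which is real and satisfies $M\Pr(a_{i}=y\mid W)\le\kappa^{r}f_{i}^{W}(y)$ for all integers $0\le y<M$.
\end{prop}
\begin{proof}
Fix $W$ and $i$. For $y\in\Z$ let $p_{j}(y):=M_{j}\Pr(a_{i}^{(j)}\equiv y \bmod M_{j}\mid W)$. Then $p_{0}\equiv1$. The variable $a_{i}^{(j-1)}$ lies in a set $J_{j}$ of $M_{j-1}$ consecutive integers, whose least element we call $z_{j}$. Hence
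\[
p_{j}(y)=\frac{M_{j}}{M_{j-1}}\sum_{\substack{z\in J_{j}\\ z\equiv V_{j}y \bmod M_{j}}}p_{j-1}(z).
\]
Define $f_{0}\equiv1$ and
\begin{equation}\label{eq:rec}
f_{j}(y):=\frac{M_{j}}{\kappa M_{j-1}}\sum_{\substack{z\in\Z\\ z\equiv V_{j}y\bmod M_{j}}}\psi\Big(\frac{z-z_{j}}{M_{j-1}}\Big)f_{j-1}(z).
\end{equation}
By induction, $0\le p_{j}\le\kappa^{j}f_{j}$. By Poisson summation, the linear map $f_{j-1}\mapsto f_{j}$ in \eqref{eq:rec} sends a character $z\mapsto\e(\xi z)$ to
\[
y\ \mapsto\sum_{t\in\R\colon\ \xi+t\in\T_{M_{j}}}\frac{\widehat\psi(M_{j-1}t)}{\kappa}\,\e(-tz_{j})\,\e\big(V_{j}(\xi+t)y\big).
\]
Only terms with $|t|\le P/M_{j-1}$ occur. Since $\psi\ge0$, the coefficients have modulus at most one, and the coefficient for $t=0$ equals one. Applying this $r$ times shows that $f_{i}^{W}:=f_{r}$ has the stated form.
\end{proof}

\section{Trajectories and equidistribution}\label{sec:equi}

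Given $W$, the $n$ weights are independent. A second moment calculation will therefore lead to the $n$th moment of the number of ways in which paths for two independent keys can meet. We glue such pairs of paths into vectors of a lattice. As in Rogers' mean value formula \cite{Rogers}, we then split the moment according to rank.

Let $W'$ be an independent copy of $W$. Put $L:=2r$ and
\begin{align*}
(m_{1},\dots,m_{L})&:=(M_{1},\dots,M_{r},M_{r},\dots,M_{1}),\\
(Z_{1},\dots,Z_{L})&:=(V_{1},\dots,V_{r},W'_{r},\dots,W'_{1}).
\end{align*}
The $Z_{j}$ are independent, and $Z_{j}$ is a uniform unit modulo $m_{j}$.

\begin{defn}
A \emph{trajectory} is a vector $t=(t_{0},\dots,t_{L})\in\R^{L+1}$ for which the recursion
\begin{equation}\label{eq:traj}
\xi_{0}=0,\qquad \eta_{j+1}=\xi_{j}+t_{j}\quad(0\le j\le L),\qquad \xi_{j}=Z_{j}\eta_{j}\quad(1\le j\le L)
\end{equation}
in $\T$ has $\eta_{j}\in\T_{m_{j}}$ for $1\le j\le L$ and $\eta_{L+1}=0$. We denote the set of trajectories by $\Gamma$.
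\end{defn}

The set $\Gamma$ is a discrete subgroup of $\R^{L+1}$, and the states $\xi_{j},\eta_{j}$ are additive functions on it. Let
\[
\B:=\{t\in\R^{L+1}\colon|t_{j}|\le\tau_{j}\ \forall j\},\qquad \tau_{j}=\tau_{L-j}:=P/M_{j}\quad(0\le j\le r).
\]
Running a path for $W'$ backwards gives the following.

\begin{obs}\label{obs:glue}
If a path $t$ for $W$ and a path $t'$ for $W'$ have the same endpoint, then
\[
(t_{0},\dots,t_{r-1},0,-t'_{r-1},\dots,-t'_{0})\in\Gamma\cap\B.
\]
\end{obs}

We use the abbreviations
\[
Y:=P\Lambda,\qquad S:=20rY,\qquad \omega:=1+\log M,\qquad \sigma:=\Pi^{2}S^{3r}\omega D^{-1/4}.
\]
Admissibility gives $\tau_{j}\le P/D$ for all $j$, and
\begin{equation}\label{eq:tau}
\tau_{0}m_{1}=\tau_{L}m_{L}\le Y\Pi,\qquad \tau_{j}\max\{m_{j},m_{j+1}\}\le Y\quad(1\le j<L).
\end{equation}
The randomness of the multipliers enters only through the next estimate.

\begin{obs}\label{obs:small}
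Let $m\le M$, let $\eta\in\T_{m}$ be nonzero, and let $Z$ be a uniform unit modulo $m$. Then $\Pr(\|Z\eta\|\le\Delta)\le2\omega\Delta$ for every $\Delta\ge0$.
\end{obs}
\begin{proof}
If $\eta$ has order $d$, then $Z\eta$ is uniform on the $\varphi(d)$ elements of order $d$, where $\varphi$ is Euler's function. At most $2\Delta d$ of them are within $\Delta$ of zero. If $d$ has $k$ distinct prime factors, then $d/\varphi(d)\le\prod_{i=2}^{k+1}\frac{i}{i-1}=k+1\le\omega$.
\end{proof}

The next proposition is the main step. One multiplier can make an event only about as unlikely as $1/M$. We show that many independent short trajectories require unlikely events at many different multipliers.

\begin{prop}[Rank]\label{prop:rank}
For every integer $\rho\ge1$, we have $\Pr\big(\rank(\Gamma\cap\B)\ge\rho\big)\le\sigma^{\rho}$.
\end{prop}
\begin{proof}
We may assume $\sigma<1$ and $\rho\le L+1\le 5r/2$.

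We first name the possible trajectories in a way that does not involve the multipliers. A \emph{label} is a vector $g=(g_{0},\dots,g_{L-1})\in\Z^{L}$ with $|g_{0}|\le Y\Pi$ and $|g_{j}|\le Y$ for $j\ge1$. There are at most $\Pi(3Y)^{L}$ labels. A label generates states $\eta_{j},\xi_{j}\in\T_{m_{j}}$, $1\le j\le L$, by using
\[
t_{j}:=\frac{g_{j}-\{m_{j+1}\xi_{j}\}}{m_{j+1}}\qquad(0\le j<L)
\]
in \eqref{eq:traj}. For a fixed label, $\eta_{j}$ depends only on $Z_{1},\dots,Z_{j-1}$. The states of any $t\in\Gamma\cap\B$ are generated by the integers $g_{j}=m_{j+1}t_{j}+\{m_{j+1}\xi_{j}\}$, which form a label by \eqref{eq:tau}.

Fix $\rho$ labels, with states $\eta_{j}^{l},\xi_{j}^{l}$ for $1\le l\le\rho$. For $c\in\Z^{\rho}$ write $\eta_{j}(c):=\sum_{l}c_{l}\eta_{j}^{l}$ and $\xi_{j}(c):=\sum_{l}c_{l}\xi_{j}^{l}$. Set
\[
Q:=2\rho Y\lceil\Pi^{2/\rho}\rceil,\qquad \Delta:=\rho QP/D.
\]
Then $2Q\le S\Pi^{2/\rho}$ and $2\Delta\le S^{2}\Pi^{2}/D<1$. Call a step $j\in\{1,\dots,L\}$ \emph{exceptional} if $0<\|\xi_{j}(c)\|\le\Delta$ for some $c\in\Z^{\rho}$ with $\max_{l}|c_{l}|<Q$. This event is determined by $Z_{1},\dots,Z_{j}$. Since $\xi_{j}(c)=Z_{j}\eta_{j}(c)$, Observation~\ref{obs:small} bounds its conditional probability given $Z_{1},\dots,Z_{j-1}$ by
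\begin{equation}\label{eq:p}
(2Q)^{\rho}\cdot2\omega\Delta\ \le\ p:=S^{2r+3}\Pi^{4}\omega/D\ <\ 1.
\end{equation}

\begin{claim}\label{claim:many}
If the labels come from linearly independent $t^{1},\dots,t^{\rho}\in\Gamma\cap\B$, then at least $\rho/4$ steps are exceptional.

The trajectories $t(c):=\sum_{l}c_{l}t^{l}$ with $c\in\{0,\dots,Q-1\}^{\rho}$ are distinct. We count them by choosing their coordinates in the order $j=L,L-1,\dots,0$.

Suppose that $t(c)$ and $t(c')$ agree in all coordinates after $j$, and let $d=c-c'$. The trajectory $t(d)$ has $\eta_{L+1}=0$, and each $Z_{i}$ is invertible on $\T_{m_{i}}$. Running \eqref{eq:traj} backwards therefore shows that its state $\eta_{j+1}$ is zero. Thus
\[
\xi_{j}(d)+t_{j}(d)=0\ \text{ in }\T,\qquad |t_{j}(d)|\le\rho Q\tau_{j}\le\Delta<\tfrac12 .
\]
If $j=0$, or if $j$ is not exceptional, this forces $\xi_{j}(d)=0$ and hence $t_{j}(d)=0$. In these cases coordinate $j$ is determined by the later ones.

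If $j$ is exceptional, we still have $t_{j}(d)\in m_{j}^{-1}\Z$, so there are at most $1+\rho Q\tau_{j}m_{j}$ choices for coordinate $j$. By \eqref{eq:tau} and $Q\ge2\rho Y$, this is at most $Q^{2}$ for $j<L$ and at most $\Pi Q^{2}$ for $j=L$. If $k$ steps are exceptional, we obtain
\[
Q^{\rho}\le\Pi Q^{2k}\le Q^{\rho/2+2k},
\]
and so $k\ge\rho/4$.\hfill$\diamond$
\end{claim}

By \eqref{eq:p} and successive conditioning, any $k$ prescribed steps are all exceptional with probability at most $p^{k}$. So for fixed labels, at least $\rho/4$ steps are exceptional with probability at most $2^{L}p^{\rho/4}$. Claim~\ref{claim:many} and a union bound over the labels give
\[
\Pr\big(\rank(\Gamma\cap\B)\ge\rho\big)\le\big(\Pi(3Y)^{L}\big)^{\rho}\,2^{L}p^{\rho/4}\le\big(\Pi S^{2r}p^{1/4}\big)^{\rho}\le\sigma^{\rho},
\]
where the last step uses $2r+(2r+3)/4\le3r$.
\end{proof}

A bound on the rank gives a bound on $|\Gamma\cap\B|$ only if $\Gamma$ has no very short vector. This is where the number of iterations helps. Define $\lambda\in(0,\frac12)$ and $K$ by
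\[
(2\omega\lambda)^{r-1}=\frac{2^{-2n-7}}{Y\Pi},\qquad K:=\frac{3Y}{\lambda}.
\]
Call $W$ \emph{bad} if it has a path with $t_{0}\ne0$ and $|t_{j}|\le\lambda/M_{j+1}$ for all $1\le j<r$.

\begin{lem}\label{lem:short}
Assume that $\sigma<1$.
\begin{enumerate}
\item $\Pr(W\text{ is bad})\le2^{-2n-6}+\sigma$.
\item If $W$ is not bad, then $|\Gamma\cap\B|\le K^{\rank(\Gamma\cap\B)}$ for every $W'$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first part, note that $t_{0}$ is a nonzero multiple of $1/M_{1}$. By \eqref{eq:tau} it has at most $2Y\Pi$ possible values. Fix one of them. Continue the path by letting $\eta_{j+1}$ be a point of $\T_{M_{j+1}}$ nearest to $\xi_{j}$, with a fixed rule for ties, and $|t_{j}|=\|M_{j+1}\xi_{j}\|/M_{j+1}$. Since $\lambda<1/2$, no other continuation can show that $W$ is bad. Again $\eta_{j}$ depends only on $V_{1},\dots,V_{j-1}$.

The order of $\eta_{1}$ exceeds $\Pi$, because $0<|t_{0}|\le P/D<1/\Pi$. Suppose that the order of $\eta_{j}$ exceeds $\Pi$, where $j<r$, and consider the choice of $V_{j}$.
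\begin{itemize}
\item If $\eta_{j+1}$ has order $d\le\Pi$, then $\|V_{j}d\eta_{j}\|\le d|t_{j}|\le\Pi/(2M_{1})\le1/(2D)$, while $d\eta_{j}\ne0$. By Observation~\ref{obs:small}, this happens for some $d\le\Pi$ with probability at most $\omega\Pi/D$.
\item Since $\gcd(M_{j},M_{j+1})\le\Pi$, we have $M_{j+1}\eta_{j}\ne0$. By Observation~\ref{obs:small}, $\|M_{j+1}\xi_{j}\|\le\lambda$ holds with probability at most $2\omega\lambda$.
\end{itemize}
If the path shows that $W$ is bad, then either some order drops to $\Pi$ or below, or the second event occurs $r-1$ times in succession. Hence
\[
\Pr(W\text{ is bad})\le2Y\Pi\big((2\omega\lambda)^{r-1}+r\omega\Pi/D\big)\le2^{-2n-6}+\sigma .
\]

For the second part, let $t\in\Gamma\cap\frac{\lambda}{Y}\B$. By \eqref{eq:tau}, $|t_{j}|\le\lambda/m_{j+1}$ for $1\le j<L$. The first $r$ coordinates of $t$ form a path for $W$, so $t_{0}=0$. If $t_{0}=\dots=t_{j-1}=0$ with $j<L$, then $\xi_{j}=0$, so $t_{j}\in m_{j+1}^{-1}\Z$ and hence $t_{j}=0$. Finally $t_{L}\in\Z$ and $|t_{L}|<1$. Thus $t=0$.

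In the norm with unit ball $\B$, distinct points of $\Gamma$ are therefore more than $\lambda/Y$ apart. Comparing volumes in the span of $\Gamma\cap\B$ gives $|\Gamma\cap\B|\le(1+2Y/\lambda)^{\rank(\Gamma\cap\B)}$, and $1+2Y/\lambda\le K$.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n,r\ge2$ and $0<\epsilon\le1$, and let $D,M_{1},\dots,M_{r}=M$ be $\Lambda$-admissible with
\begin{equation}\label{eq:cond}
\log D\ \ge\ C\Big((n+r)\log\frac{\Lambda r}{\epsilon}+\frac{nh}{r}\Big).
\end{equation}
Then the iterated knapsack $a$ satisfies
\begin{equation}\label{eq:main}
\Pr(a\in\mathcal{E})\ \le\ (1+\epsilon)\frac{|\mathcal{E}|}{M^{n}}+2^{-n}\qquad\text{for every }\mathcal{E}\subseteq\{0,\dots,M-1\}^{n}.
\end{equation}
In particular, its total variation distance from the uniform distribution is at most $\epsilon+2^{-n}$.
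\end{thm}
\begin{proof}
Take $P:=\lceil2rn/\epsilon\rceil$, so that $\kappa^{rn}\le\exp(\epsilon/2)\le1+\epsilon$.

\begin{claim}\label{claim:param}
If $C$ is large enough, then $K^{n}\sigma\le2^{-2n-7}$.

We have $K=6Y\omega\,(2^{2n+7}Y\Pi)^{1/(r-1)}$. Since $n\le\Lambda$, we have $\log S=O(\log(\Lambda r/\epsilon))$. Together with $n\le h\le n\log\Lambda$, this gives
\[
\log\big(2^{2n+7}K^{n}\sigma\big)\le(n+1)\log\omega+O\Big((n+r)\log\frac{\Lambda r}{\epsilon}+\frac{nh}{r}\Big)-\frac{\log D}{4}.
\]
Next, $\omega\le1+\log D+h+r\log\Lambda\le2\log D$. The inequality $\log y\le y$ for $y=\log D/(8n+8)$ then gives $(n+1)\log\omega\le(n+1)\log(16n+16)+\frac18\log D$. The claim follows from \eqref{eq:cond}.\hfill$\diamond$
\end{claim}

Let $G$ be the set of those $W$ that are not bad and have no nonzero path with endpoint $0$. Such a path, glued to the zero path for $W'$, is a nonzero element of $\Gamma\cap\B$. So Lemma~\ref{lem:short} and Proposition~\ref{prop:rank} with $\rho=1$ give
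\[
\beta:=\Pr(W\notin G)\le2^{-2n-6}+2\sigma\le2^{-2n-5}.
\]
For $y\in\{0,\dots,M-1\}^{n}$, define
\[
F(y):=\E_{W}\Big[\mathbf{1}_{G}(W)\prod_{i=1}^{n}f_{i}^{W}(y_{i})\Big].
\]
The weights are independent given $W$, so Proposition~\ref{prop:fourier} yields
\begin{equation}\label{eq:dom}
\Pr(a=y,\ W\in G)\le(1+\epsilon)F(y)/M^{n}.
\end{equation}

Let $\E_{y}$ denote the average over uniform $y$. For $W\in G$, only the zero path contributes to the average of $f_{i}^{W}$, which therefore equals one. Hence $\E_{y}F=1-\beta$. The functions $f_{i}^{W}$ are real and nonnegative. By orthogonality of characters and Observation~\ref{obs:glue},
\[
0\le\E_{y}\big[f_{i}^{W}(y_{i})f_{i}^{W'}(y_{i})\big]=\sum_{t,t'}c_{i}^{W}(t)\overline{c_{i}^{W'}(t')}\le|\Gamma\cap\B|,
\]
where the sum is over pairs of paths with the same endpoint. We multiply over $i$ and use Lemma~\ref{lem:short}, Proposition~\ref{prop:rank} and Claim~\ref{claim:param} to get
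\[
\E_{y}F^{2}\le\E_{W,W'}\big[\mathbf{1}_{G}(W)\,|\Gamma\cap\B|^{n}\big]\le1+\sum_{\rho\ge1}K^{n\rho}\sigma^{\rho}\le1+2^{-2n-6}.
\]
Consequently $\E_{y}(F-1)^{2}\le2^{-2n-6}+2\beta\le5\cdot2^{-2n-6}$, and so $\E_{y}|F-1|\le2^{-n}/3$. Summing \eqref{eq:dom} over $\mathcal{E}$, we obtain
\[
\Pr(a\in\mathcal{E})\le\beta+(1+\epsilon)\Big(\frac{|\mathcal{E}|}{M^{n}}+\frac{2^{-n}}{3}\Big)\le(1+\epsilon)\frac{|\mathcal{E}|}{M^{n}}+2^{-n}.\qedhere
\]
\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}

\subsubsection*{The threshold}
Under \eqref{eq:cond} we have $\log M\le2\log D$. Suppose that $\Lambda$, $r$ and $1/\epsilon$ are bounded by a fixed power of $U$. Then weights of length proportional to $(n+r)\log U+nh/r$ suffice in Theorem~\ref{thm:main}. By Proposition~\ref{prop:lower}, this length is also necessary, even for total variation distance $1/2$. For binary variables and $r\le n$, the threshold is $\Theta(n\log n+n^{2}/r)$.

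\subsubsection*{Almost every knapsack is a disguised superincreasing knapsack}
Theorem~\ref{thm:main} can also be read as a statement about uniform weights.

\begin{cor}\label{cor:all}
There is an absolute constant $C'$ such that, for $0<\epsilon\le1$ and every integer $M$ with $\log M\ge C'n\log(U/\epsilon)$, all but a fraction $\epsilon+2^{-n}$ of the vectors in $\{0,\dots,M-1\}^{n}$ are iterated knapsacks with $r=\max\{2,\lceil h/\log U\rceil\}\le n$ iterations.
\end{cor}
\begin{proof}
Start from $M_{r}=M$. By Bertrand's postulate, $(M_{j+1}/(4U),\,M_{j+1}/U]$ contains two primes. For large $C'$ both exceed $\sqrt{M_{j+1}}$, so one of them does not divide $M_{j+1}$. Call it $M_{j}$. Finally let $D:=\lfloor M_{1}/\Pi\rfloor$. This sequence is $4U$-admissible, and $\log D\ge\log M-r\log(4U)-h-1$. Hence \eqref{eq:cond} holds for large $C'$. Now apply \eqref{eq:main} to the set of all possible keys.
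\end{proof}

This has a polyhedral meaning. Put $\alpha:=V_{j}/M_{j}$ and $v_{i}:=\lfloor\alpha a^{(j)}_{i}\rfloor$. By Lemma~\ref{lem:trapdoor}, every real $x\in[0,u]$ with $x^{\top}a^{(j)}=b$ satisfies
\[
v^{\top}x=\alpha b-x^{\top}a^{(j-1)}/M_{j}\ \in\ (\alpha b-1,\alpha b].
\]
For integral $b$, two Chv\'atal--Gomory cuts give $v^{\top}x=\lfloor\alpha b\rfloor$, that is, $x^{\top}a^{(j-1)}=V_{j}b\bmod M_{j}$. So for the weights of Corollary~\ref{cor:all} and every right hand side, $2r$ cuts derive a superincreasing equation. For binary variables, short certificates in this range were obtained differently by Furst and Kannan \cite{FK}; see also \cite{PT}.

\section{Hardness of inversion}\label{sec:hard}

We say that an algorithm \emph{inverts} a distribution of weights with probability $\delta$ if it returns $x$ from $(a,a^{\top}x)$ with probability $\delta$, where $x$ is uniform in $\Hbox$ and independent of $a$. The algorithm may be randomized or quantum, and it may know the moduli.

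Recall two standard problems on a given lattice of dimension $k$. The problem $\mathrm{GapSVP}_{\gamma}$ asks for the length of a shortest nonzero vector within a factor $\gamma$. The problem $\mathrm{SIVP}_{\gamma}$ asks for $k$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of the least possible.

\begin{thm}\label{thm:hard}
Assume \eqref{eq:cond} with $\epsilon=1$, and let $\mathcal{A}$ invert the iterated knapsack with probability $\delta$. Then $\mathcal{A}$ inverts uniform weights in $\{0,\dots,M-1\}^{n}$ with probability at least $(\delta-2^{-n})/2$.

Suppose moreover that $\mathcal{A}$ runs in polynomial time and that $1/\delta$ is polynomially bounded. Take $\Lambda=2U$, the least power of two $D$ satisfying \eqref{eq:cond}, and the explicit moduli of Remark~\ref{rem:moduli}. In each of the following cases, $\log M=\Theta(n\log n)$, and $\mathrm{GapSVP}_{\gamma}$ and $\mathrm{SIVP}_{\gamma}$ can be solved in quantum polynomial time on all lattices of dimension $k$.
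\begin{enumerate}
\item If $u_{i}=1$ for all $i$ and $r=\lceil n/\log n\rceil$, then $k=\Theta(n/\log^{2}n)$ and $\gamma=k^{O(\log k)}$.
\item If $u_{i}=n$ for all $i$ and $r=n$, then $k=\Theta(n)$ and $\gamma=k^{O(1)}$.
\end{enumerate}
\end{thm}

In the second case a message has $h=n\log(n+1)$ bits, so the ciphertext is longer than the message by only a constant factor. The first assertion of the theorem follows directly from Theorem~\ref{thm:main}. For the others, we need to connect uniform knapsacks with lattices.

\subsection{Uniform knapsacks and learning with errors}

Let $\chi$ be a distribution on $\Z$. The decision problem $\mathrm{LWE}(k,q,\chi)$ with $n$ samples is to distinguish $(B,\,s^{\top}B+e^{\top}\bmod q)$ from a uniform pair. Here $B\in\Z_{q}^{k\times n}$ and $s\in\Z_{q}^{k}$ are uniform and $e\sim\chi^{n}$. We let $\chi$ be the nearest integer to a real variable with density proportional to $\exp(-\pi z^{2}/(9k))$.

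We use the following theorem of Regev \cite{Regev}, in the decision form proved for every modulus by Peikert, Regev and Stephens-Davidowitz \cite{PRS}. \emph{If $q>3\sqrt{k}$, then a polynomial time algorithm for $\mathrm{LWE}(k,q,\chi)$ with polynomially many samples and inverse polynomial advantage gives polynomial time quantum algorithms for $\mathrm{GapSVP}_{\gamma}$ and $\mathrm{SIVP}_{\gamma}$ on all lattices of dimension $k$, where $\gamma=\widetilde{O}(q\sqrt{k})$.}

The next lemma is an instance of the lossy function technique of \cite{PW,GKPV,MP13}. We include the proof because we need it for a single equation over the integers.

\begin{lem}\label{lem:lwe}
Let $\ell:=\lfloor h/(20\log U)\rfloor$, let $q$ be the least power of two with $q^{\ell}\ge n2^{n}M$, and let $k:=\lfloor h/(4\log q)\rfloor$. Assume that $\ell,k\ge1$. If $\mathcal{A}$ inverts uniform weights in $\{0,\dots,M-1\}^{n}$ with probability $\delta'$, then one call to $\mathcal{A}$ and polynomial additional time solve $\mathrm{LWE}(k,q,\chi)$ with $n$ samples and advantage at least $(\delta'-2^{-\Omega(n)})/\ell$.
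\end{lem}
\begin{proof}
Since $M\ge\Pi$, we have $q\ge U^{20}$ and $k\le n$. Also $1\le\ell\le n/20$. Consider the following test on a matrix $A\in\{0,\dots,q-1\}^{\ell\times n}$. Form the weights
\[
a_{i}:=\Big\lfloor M\sum_{j=1}^{\ell}A_{ji}\,q^{-j}\Big\rfloor ,
\]
draw $x$ uniformly from $\Hbox$, and accept if $\mathcal{A}(a,a^{\top}x)=x$.

If $A$ is uniform, then the $a_{i}$ are independent, and each value has probability within $q^{-\ell}$ of $1/M$. So $a$ is within distance $nMq^{-\ell}\le2^{-n}$ of uniform, and the test accepts with probability at least $\delta'-2^{-n}$.

Now let $A=XB+E\bmod q$, where $X\in\Z_{q}^{\ell\times k}$ and $B\in\Z_{q}^{k\times n}$ are uniform and $E\sim\chi^{\ell\times n}$. Except with probability $2n\ell\exp(-\pi n^{2}/(9k))=2^{-\Omega(n)}$, all entries of $E$ lie in $[-n,n]$. Fix such $X,B,E$. We count the values of $a^{\top}x$ over $\Hbox$ in three steps.
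\begin{itemize}
\item The vector $Ax\bmod q$ is determined by $Bx\bmod q$ and $Ex$, so it has at most $q^{k}(2nU+1)^{\ell}$ values.
\item The entries of $Ax$ lie in $[0,qU)$, so each value of $Ax\bmod q$ leaves at most $U^{\ell}$ values of $Ax$.
\item We have $0\le M\sum_{j}(Ax)_{j}q^{-j}-a^{\top}x<U$, so each value of $Ax$ leaves at most $U$ values of $a^{\top}x$.
\end{itemize}
As $2nU+1\le U^{3}$, the total is at most $q^{k}U^{5\ell}\le\Pi^{1/2}$. No algorithm can then recover $x$ with probability above $\Pi^{-1/2}\le2^{-n/2}$. So the test accepts with probability $2^{-\Omega(n)}$.

To distinguish a pair $(B,y^{\top})$, choose $j\in\{1,\dots,\ell\}$ uniformly. Generate the rows of $A$ before row $j$ as $s^{\top}B+e^{\top}$ with fresh $s$ and $e$, use $y^{\top}$ as row $j$, take the remaining rows uniform, and run the test. The differences of the acceptance probabilities telescope over $j$, which gives the stated advantage.
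\end{proof}

\subsection{Proving one-wayness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta(a)\in[0,1]$ be the success probability of $\mathcal{A}$ for fixed weights $a$. Apply \eqref{eq:main} to the sets $\{a\colon\theta(a)>z\}$ and integrate over $z\in[0,1]$. This gives $\delta\le2\delta'+2^{-n}$, where $\delta'$ is the success probability for uniform weights, and proves the first assertion.

In both listed cases the right hand side of \eqref{eq:cond} is $\Theta(n\log n)$, and hence so is $\log M$. We apply Lemma~\ref{lem:lwe} for large $n$. In the first case $U=h=n$, so
\[
\ell=\Theta(n/\log n),\qquad\log q=\Theta(\log^{2}n),\qquad k=\Theta(n/\log^{2}n).
\]
In the second case $U=n^{2}$ and $h=n\log(n+1)$, so
\[
\ell=\Theta(n),\qquad\log q=\Theta(\log n),\qquad k=\Theta(n).
\]
In both cases $q\ge U^{20}>3\sqrt{k}$, the number $n$ is polynomial in $k$, and the advantage is inverse polynomial. The theorem of \cite{Regev,PRS} gives the stated algorithms with $\gamma=\widetilde{O}(q\sqrt{k})$.
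\end{proof}

\section{Discussion}\label{sec:discuss}

Repeated modular multiplication removes the statistical trace of the superincreasing property, and we have determined, up to a constant factor, how long the weights must be for this to happen. Under the usual hardness assumptions on subset sum or on lattices, the iterated Merkle--Hellman map is therefore an injective trapdoor one-way function. It is deterministic, so semantic security requires a standard additional step, such as a hard-core predicate \cite{GL}.

Our results are asymptotic, and we have not optimized $C$. They do not conflict with Brickell's experiments, and they say nothing in favor of the parameters proposed in 1978. They do show that, under those assumptions, no polynomial time attack succeeds for all $r$ and all lengths of weights.

\subsubsection*{Shorter weights}
Below the threshold of Proposition~\ref{prop:lower}, iterated knapsacks are statistically distinguishable from uniform ones. We do not know whether they can still be computationally indistinguishable from them. The most interesting case is that of binary variables with weights of $O(n)$ bits and $\Theta(n/\log n)$ iterations.

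\end{document}
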